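# Spurious local minimizers of robust P-splines and the order of the difference penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** For non-convex losses, the theory of robust P-splines guarantees that some local minimizer converges at the least-squares rate. We study how far "some" can be strengthened to "every", for an equispaced design and smooth losses with a finite rejection point, such as Tukey's. Let $K$ be the number of knot intervals, $\lambda$ the penalty parameter and $d$ the effective dimension, with $d\to\infty$ and $d^2\log n=o(n)$. The good local minimizer is the only stationary point within $L_2$-distance $cd^{-1/2}$, and this radius is sharp. Indeed, let Gaussian errors contain any positive fraction, at most one half, of sufficiently distant symmetric outliers. Then at least $2^{cd}$ local minimizers exist when $\lambda K$ is small. For penalties of order $q\ge2$ at least $2^{cd/\log n}$ exist otherwise, provided that the regression function has $q+1$ continuous derivatives and $d\ge n^\tau$ with $\tau>1/(2q+3)$. In both cases some lie at distance $O(d^{-1/2})$. First-order differences with large $\lambda K$ are an exception. If the associated location problem is nondegenerate and has no ties, every local minimizer that comes within a given distance of the regression function, even at a single point, estimates a vertical shift of it at the least-squares rate.

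## 1. Introduction

Suppose that responses are recorded at points $x_1,\dots,x_n$ of $[0,1]$ according to the model

$$Y_i=f_0(x_i)+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where $f_0$ is smooth and the errors are independent with common distribution $F$. The P-splines of Eilers and Marx (1996) expand the estimate in B-splines on $K$ knot intervals and penalize, with weight $\lambda$, the squared $q$th differences of the coefficients. Their least-squares theory was developed by Li and Ruppert (2008) and Xiao (2019), while Claeskens et al. (2009) treated derivative penalties. Depending on $K$ and $\lambda$, these estimators resemble either regression splines or smoothing splines.

Kalogridis and Van Aelst (2020) extended the P-spline theory to general loss functions. They proved that *there exists* a sequence of local minimizers with the least-squares rate, and located the transition between the two scenarios at $\lambda K\asymp1$. Their result for derivative penalties is also an existence statement (Kalogridis and Van Aelst, 2021). For convex losses all local minimizers are global. For non-convex losses, which gave the most resistant fit in their data example, the statement does not say which local minimizer is the good one, or how many others there are.

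More is known in linear regression. Loh (2017) showed that all stationary points of a robust objective function in a ball of constant radius are accurate. Mei et al. (2018) proved uniqueness of the stationary point when the population risk is unimodal, and Zhang et al. (2019) allowed a small fraction of outliers. Montanari and Saeed (2026) study the number of local minimizers when the dimension is proportional to $n$, with Tukey's loss as an example. Wang et al. (2026) show that sampling can create spurious minimizers of non-smooth objective functions. The first three results suggest that the good P-spline should be the only local minimizer in a neighbourhood of $f_0$ of constant radius.

We show that this is false in general, and that the answer depends on the order of the penalty. We consider an equispaced design and a class of losses that contains those of Tukey and Hampel. With $d$ the effective dimension, and under the conditions of Section 3, the results are as follows.

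- Uniqueness holds within an $L_2$-radius of order $d^{-1/2}$ (Theorem 1).
- No larger order is possible. An arbitrarily small fraction of distant outliers produces exponentially many local minimizers if $\lambda K$ is small. For $q\ge2$, a slightly smoother $f_0$ and $d$ not too small, the same happens for all other values of $\lambda K$, with a logarithmic loss in the exponent (Theorem 2).
- For $q=1$ and large $\lambda K$, the local minimizers that stay within reach of the data correspond to those of the one-dimensional location problem, provided that this problem is nondegenerate and has no ties (Theorem 3).

To our knowledge, the local minimizers of robust penalized splines have not previously been counted from below or classified for multimodal errors.

Several ideas in the proofs come from other fields. Theorem 3 is a statistical counterpart of the fact that scalar reaction–diffusion equations with Neumann conditions have no stable patterns on an interval (Chafee, 1975; Casten and Holland, 1978; Matano, 1979). The construction for small $\lambda K$ adapts the pinning of interfaces on a lattice (Keener, 1987; MacKay and Sepulchre, 1995). Stable patterns of fourth-order functionals with wells of equal depth were obtained by constrained minimization by Kalies et al. (1998). In our example the wells have unequal depths, and the patterns are held in place by sampling noise. To prove this we use the coupling method of Chatterjee (2019).

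Section 2 defines the estimators, Section 3 presents the results and Section 4 discusses their limits. The proofs are in the appendix.

## 2. The family of redescending P-spline estimators

### 2.1 B-splines

Fix integers $1\le q<p$. Let $b_p$ be the cardinal B-spline of order $p$, with support $[0,p]$, and put

$$B_k(x)=b_p(Kx-k),\qquad f_\beta=\sum_{k=1-p}^{K-1}\beta_kB_k .$$

The $B_k$ are nonnegative and sum to one on $[0,1]$. With $\Delta\beta_k=\beta_k-\beta_{k-1}$,

$$f_\beta^{(r)}(x)=K^r\sum_k(\Delta^r\beta_k)\,b_{p-r}(Kx-k),\qquad r<p.\tag{2}$$

As in Eilers and Marx (1996), the knots are continued equidistantly beyond $[0,1]$ rather than repeated at the endpoints. This is the convention under which (2), and with it Proposition 1 of Kalogridis and Van Aelst (2020), is valid up to the boundary.

### 2.2 P-spline estimators with redescending loss function

For a loss function $\rho$ with derivative $\psi$, the objective function is

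$$L_n(f_\beta)=\frac1n\sum_{i=1}^n\rho\{Y_i-f_\beta(x_i)\}+\lambda\sum_{k=q+1-p}^{K-1}(\Delta^q\beta_k)^2,\qquad\lambda\ge0.\tag{3}$$

The scale is fixed and absorbed into $\rho$. Stationary points and local minimizers are understood with respect to $\beta$. For $f_0\in C^j([0,1])$ we write $\lambda_K=\lambda K^{1-2q}$ and

$$d=\min\{K,\lambda_K^{-1/2q}\},\qquad C_n=\frac dn+\min\{\lambda_K^2K^{2q},\lambda_K\}+K^{-2j}.\tag{4}$$

Thus $d$ is the effective dimension, and $C_n$ is the bound on the squared $L_2$-error obtained by Kalogridis and Van Aelst (2020).

### 2.3 The associated location problem

The population objective function for a constant shift $t$ is

$$M(t)=\mathbb E\{\rho(\epsilon_1-t)-\rho(\epsilon_1)\}.\tag{5}$$

Let $\mathcal T=\{t:M'(t)=0,\ M''(t)>0\}$. The Fisher-consistency condition of Kalogridis and Van Aelst (2020) says that $0\in\mathcal T$. Each $t\in\mathcal T$ should give rise to a local minimizer of (3) near $f_0+t$. Such a minimizer has the correct shape, so the question is whether there are any others.

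## 3. Asymptotic properties

### 3.1 The radius of uniqueness

We use the following assumptions, in which $K$ and $\lambda$ depend on $n$.

- **A.1** $x_i=i/n$, and $f_0\in C^j([0,1])$ for an integer $q\le j\le p$.
- **A.2** $d\to\infty$ and $d^2\log n/n\to0$.
- **A.3** $\rho$ is even and nondecreasing on $[0,\infty)$, with $\rho(0)=0$ and $\rho(x)=1$ for $|x|\ge r_0$. Its derivative $\psi$ is Lipschitz, and $\psi'$ has bounded variation.
- **A.4** $F$ has a bounded density.

Assumption A.2 follows from the growth conditions of Kalogridis and Van Aelst (2020), and implies $C_n=o(1/d)$. Under A.3 and A.4, $M$ has the Lipschitz second derivative $M''(t)=\mathbb E\psi'(\epsilon_1-t)$.

**Example 1** (Tukey and Hampel losses). Both losses satisfy A.3 after division by their maximum, which only rescales $\lambda$.

**Theorem 1.** *Assume A.1–A.4 and let $t\in\mathcal T$. There is $c>0$ such that, with probability tending to one, $L_n$ has a strict local minimizer $\widehat f_t$ which is the only stationary point satisfying*

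$$\|f-f_0-t\|_2^2\le c/d\qquad\text{or}\qquad\|f-f_0-t\|_\infty\le c .$$

*Moreover, $\|\widehat f_t-f_0-t\|_2^2=O_P(C_n)$ and $\|\widehat f_t-f_0-t\|_\infty=o_P(1)$.*

The rate is that of Kalogridis and Van Aelst (2020), and the purpose of the theorem is to supply the radius. For $t=0$ it exhibits a gap: a stationary point has squared error either $O_P(C_n)$ or at least $c/d$.

### 3.2 Spurious local minimizers

The upper end of this gap is attained in a classical contamination model.

**Example 2** (Contaminated Gaussian errors). For $0<\eta\le1/2$ and $H>0$ let

$$F_{\eta,H}=(1-\eta)\,\mathcal N(0,1)+\tfrac\eta2\,\mathcal N(H,1)+\tfrac\eta2\,\mathcal N(-H,1).\tag{6}$$

This law is symmetric and has moments of all orders. For large $H$, zero is the unique global minimizer of $M$, and $\mathcal T=\{-t_H,0,t_H\}$ with $|t_H-H|\le1$ (Lemma 3). In particular, the conditions that Kalogridis and Van Aelst (2020) place on the loss and the errors are met.

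**Theorem 2.** *Assume A.1–A.3 and fix $0<\eta\le1/2$. There is $H_0$, depending only on $\rho,\eta,p,q$, with the following property. For $H\ge H_0$ and $F=F_{\eta,H}$ there are positive constants $\Lambda_0,c,C$ such that the conclusion below holds in both of these cases:*

*(a) $\lambda K\le\Lambda_0$, with $N=\lfloor cd\rfloor$;*

*(b) $\lambda K\ge\Lambda_0$, $q\ge2$, $j\ge q+1$ and $d\ge n^\tau$ for some $\tau>1/(2q+3)$, with $N=\lfloor cd/\log n\rfloor$.*

*With probability tending to one, $L_n$ has distinct local minimizers $\widetilde f_S$, indexed by the nonempty subsets $S$ of $\{1,\dots,N\}$. They satisfy $\|\widetilde f_S-f_0\|_\infty\ge H-2$ and*

$$c\frac{|S|}d\le\inf_{t\in\mathbb R}\|\widetilde f_S-f_0-t\|_2^2\le\|\widetilde f_S-f_0\|_2^2\le C\frac{|S|}d,\qquad L_n(\widetilde f_S)-\inf L_n\le C\frac{|S|}d.\tag{7}$$

The fit $\widetilde f_S$ makes a narrow excursion to the outliers for each element of $S$. By (7), its error cannot be removed by a vertical shift.

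The theorem covers the tunings of both asymptotic scenarios, namely $K\asymp n^{1/(2p+1)}$ with $\lambda K\to0$, and $d\asymp n^{1/(2q+1)}$ with $\lambda K\ge1$. Consider, for instance, cubic splines with $q=2$, $f_0\in C^3$ and $d\asymp n^{1/5}$. The good local minimizer has squared error $O_P(n^{-4/5})$. It is accompanied by $\exp(cn^{1/5}/\log n)$ others, whose squared errors range from order $n^{-1/5}$ to order $1/\log n$ at least, and whose objective values all approach the minimum. Each of them solves the estimating equations and is therefore a fixed point of iteratively reweighted least squares. Hence $L_2$-consistency of the starting value does not guarantee the rate.

The following heuristic explains the role of $q$. In units of the bandwidth $1/d$, an excursion of height $H$ and width $\omega$ costs about $\omega+H^2\omega^{1-2q}$, which is at best of order $H^{1/q}$. The marginal cost of height is then $H^{1/q-1}$. For $q\ge2$ this vanishes as $H$ grows, so a thin band of outliers can hold the excursion up. For $q=1$ it does not vanish.

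### 3.3 First-order differences with many knots

For $q=1$ we need one more assumption.

- **A.5** $M''(t)\neq0$ whenever $M'(t)=0$. There are no points $t_-<t_+$ of $\mathcal T$ such that $M(t_-)=M(t_+)<M(t)$ for all $t\in(t_-,t_+)$.

The second part excludes ties between wells that have no equally deep point between them. Unimodality, symmetry and moments are not required. Example 2 satisfies A.5 for large $H$.

**Theorem 3.** *Assume A.1–A.5 and $q=1$. For each $R>0$ there is $\Lambda_1<\infty$ such that the following holds with probability tending to one if $\lambda K\ge\Lambda_1$. Every local minimizer $f$ of $L_n$ with*

$$\min_{0\le x\le1}|f(x)-f_0(x)|\le R$$

*equals $\widehat f_t$ for one of the finitely many $t\in\mathcal T$ with $|t|\le R+1$.*

Some restriction involving $R$ is unavoidable, because a constant that rejects all observations is a local minimizer. Apart from fits that are far from $f_0$ everywhere, all local minimizers recover its shape at the rate $C_n$. The three theorems combine as follows.

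**Corollary 1.** *Assume A.1–A.3 and $F=F_{\eta,H}$ with $H$ sufficiently large. With probability tending to one, $\widehat f_0$ is the global minimizer of $L_n$. Let $\delta_n$ be its $L_2$-distance to the set of other local minimizers. In either case of Theorem 2,*

$$\Pr(c\,d^{-1/2}\le\delta_n\le C\,d^{-1/2})\to1 .$$

*If $q=1$ and $\lambda K$ exceeds a sufficiently large constant, then $\delta_n\to t_H$ in probability.*

For first-order differences, the transition at $\lambda K\asymp1$ thus changes the objective function qualitatively. With the same loss and the same errors there are exponentially many local minimizers on one side of it, and three within reach of the data on the other.

## 4. Concluding remarks

The existence theorem for non-convex P-splines extends to all stationary points in a ball of radius $cd^{-1/2}$, and in general to no ball of larger order. In the setting of Corollary 1, only first-order differences with many knots escape this limit.

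We have not shown that the Huber starting value used by Kalogridis and Van Aelst (2020) leads to a spurious minimizer. For the errors (6), their theorem places that start within $o_P(d^{-1/2})$ of $f_0$, which is inside the radius of uniqueness. We also do not know whether the logarithm in Theorem 2(b) can be removed, or whether the transition for $q=1$ occurs at a single value of $\lambda K$. Other designs and estimated scales are not treated here.

## Appendix: Proofs of the theoretical results

Positive constants $c,C$ may change between occurrences. Unless stated otherwise they may depend on $p,q,\rho,f_0,F$, but not on $n,K,\lambda,S$. We write $\|\cdot\|_{r,I}$ for the $L_r(I)$-norm. Put

$$m=2p\lceil K/d\rceil,\qquad D=K/m,\qquad\kappa=\lambda Km^{-2q},\qquad\zeta=(D\log n/n)^{1/2}+D^{-q}.$$

Since $K/d=\max\{1,(\lambda K)^{1/2q}\}$, we have $D\asymp d$ and $\kappa\le1$. If $\lambda K\le1$, then $m=2p$ and $\kappa=(2p)^{-2q}\lambda K$. Otherwise $\kappa\ge(4p)^{-2q}$. By A.2, $D\zeta^2\to0$.

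From now on splines are functions of $y=Dx\in[0,D]$, with knots $k/m$ and design points $y_i=Di/n$. The integers $1,\dots,\lfloor D\rfloor-1$ divide $[0,D]$ into *cells* $Q$. A spline is *supported in* an interval if it is a combination of B-splines whose supports lie in that interval.

The B-splines that are active on a knot interval $I=[l/m,(l+1)/m]$ form a basis of the polynomials of order $p$ there. By (2), a spline $u=\sum\gamma_kB_k$ therefore satisfies

$$\|u^{(r)}\|_{2,I}^2\asymp m^{2r-1}\sum_{k=l-p+r+1}^{l}(\Delta^r\gamma_k)^2,\qquad0\le r\le q,\tag{8}$$

and its largest active coefficient is comparable in modulus to $\|u\|_{\infty,I}$.

Let $P(u)=m^{2q-1}\sum(\Delta^q\gamma_k)^2$, with bilinear form $P(u,v)$. Share each term equally among the knot intervals for which it occurs in (8) with $r=q$. This gives $P=\sum_QP_Q$, where $P_Q(u)$ depends only on $u|_Q$ and $P_Q(u)\asymp\|u^{(q)}\|_{2,Q}^2$. Sobolev's interpolation inequality, together with (8) when $\lambda K\le1$, yields

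$$\|u\|_{\infty,Q}^2+\sum_{r=0}^q\|u^{(r)}\|_{2,Q}^2\le C\{\|u\|_{2,Q}^2+\kappa P_Q(u)\}.\tag{9}$$

There is a spline $f^\star=f_{\beta^\star}$ with $\|f_0-f^\star\|_\infty\le CK^{-j}$ (de Boor, 2001, Chapter XII). For $1\le r\le j$ it is locally within $O(K^{-r})$ of a Taylor polynomial of degree $r-1$, whose coefficient sequence is annihilated by $\Delta^r$. Hence

$$|\Delta^r\beta_k^\star|\le CK^{-r},\qquad P_Q(f^\star)\le CD^{-2q}\le C\zeta^2 .\tag{10}$$

Write $e_i=Y_i-f^\star(y_i)$. Let $\mathbb S_I$ denote $D/n$ times the sum over those $i$ with $y_i\in I$, and let $\mathbb S=\mathbb S_{[0,D]}$. Define

$$\ell_I(u)=\mathbb S_I\{\rho(e_i-u(y_i))-\rho(e_i)\},\qquad\mathcal E_Q(u)=\ell_Q(u)+\kappa P_Q(u)+2\kappa P_Q(f^\star,u).$$

Then $\mathcal E(u):=\sum_Q\mathcal E_Q(u)=D\{L_n(f^\star+u)-L_n(f^\star)\}$. We take the version of $\psi'$ that equals the average of its one-sided limits.

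**Lemma 1.** *Assume A.1–A.4. With probability tending to one, for all intervals $I\subset[0,D]$ with $|I|\le2$ and all intervals $A\subset\mathbb R$,*

$$\big|\mathbb S_I1\{e_i\in A\}-|I|F(A)\big|\le C\zeta,\tag{11}$$

$$\mathbb S_I1\{\epsilon_i\in A\}\le C\{F(A)+D\log n/n\}.\tag{12}$$

*Proof.* The intervals $I$ determine at most $n^2$ nonempty index sets, of sizes $n|I|/D+O(1)$. The empirical distribution function of $\nu$ observations deviates uniformly by more than $x$ with probability at most $2e^{-2\nu x^2}$ (Massart, 1990). A union bound gives (11) for the $\epsilon_i$. Passing to the $e_i$ costs $O(K^{-j})=O(\zeta)$, by A.4.

For (12), enlarge $A$ until its endpoints are quantiles of orders in $\{0,1/n,\dots,1\}$. This adds at most $2/n$ to $F(A)$. Chernoff's inequality and a union bound finish the proof. ∎

Call this event $\Omega_n$. Assertions about the data are henceforth made on $\Omega_n$ and for large $n$.

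**Lemma 2.** *Let $|I|\le2$, let $v$ be absolutely continuous, and put $\|v\|_{*,I}=\|v\|_{\infty,I}+\|v'\|_{1,I}$.*

*(a) If $h$ has bounded variation and $|t_i-t|\le\delta$ for $y_i\in I$, then*

$$\Big|\mathbb S_Ih(e_i-t_i)v(y_i)-\mathbb Eh(\epsilon_1-t)\int_Iv\Big|\le(C\zeta+C'\delta|I|)\,\|v\|_{*,I}.$$

*The constants depend on $h$, and $C'$ depends on $F$ only through the bound on its density.*

*(b) $|\ell_I(v)-\int_IM(v)|\le C\zeta\|v\|_{*,I}$.*

*Proof.* For (a), first let $v=1$ and let $h$ be monotone. Then $h(e_i-t_i)$ lies between $h(e_i-t-\delta)$ and $h(e_i-t+\delta)$. Up to a constant these are mixtures of indicators of half-lines, so (11) applies. Their expectations differ by $O(\delta)$, by A.4. A general $h$ is a difference of monotone functions, and a general $v$ is handled by summation by parts.

For (b), let $b$ be the right endpoint of $I$ and put $\Psi(y,t)=\ell_{I\cap[0,y]}(t)-|I\cap[0,y]|M(t)$. Then $\Psi(y,0)=0$, and $|\partial_t\Psi|\le C\zeta$ by (a) with $h=\psi$. The difference to be bounded equals $\Psi(b,v(b))-\int_I\partial_t\Psi(y,v(y))v'(y)\,dy$. ∎

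Lemmas 3–6 concern $F=F_{\eta,H}$. With $Z\sim\mathcal N(0,1)$ and $\Phi$ its distribution function, let

$$g(t)=1-\mathbb E\rho(Z-t)=\int_0^{r_0}\{\Phi(t+r)-\Phi(t-r)\}\psi(r)\,dr .$$

This function is even and positive, and its derivatives have Gaussian tails. Also $g'<0$ on $(0,\infty)$, $g''(0)<0$, and $g''(t)>0$ for $|t|>r_0+1$. We have $M=(1-\eta)M_0+\eta M_1$, where

$$M_0(t)=g(0)-g(t)\asymp\min\{1,t^2\},\qquad M_1(t)=g(H)-\tfrac12\{g(t-H)+g(t+H)\}.$$

**Lemma 3.** *For large $H$ we have $|M_1|\le\frac23M_0$, and hence $M_0/6\le M\le M_0$ and $M-M_1\ge M_0/6$. Moreover, A.5 holds and $\mathcal T=\{-t_H,0,t_H\}$ with $|t_H-H|\le1$.*

*Proof.* Let $H\to\infty$. On $|t|\le H/2$, both $M_1$ and $M_1''$ tend to zero uniformly, and $M_1(0)=M_1'(0)=0$. So $M_1=o(M_0)$ there. Elsewhere $|M_1|\le g(0)/2+o(1)$ and $M_0=g(0)-o(1)$. This proves the inequalities.

For $k\in\{-1,0,1\}$ consider the interval $|t-kH|\le r_0+2$. There $M$ approaches, in $C^2$, a constant minus a positive multiple of $g(t-kH)$. It therefore has exactly one critical point in the interval, a nondegenerate minimum at $kH+o(1)$. Outside these three intervals $M''<0$. There are no ties, because $M(0)<M(\pm t_H)$. ∎

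For the next lemma put $a_Q(u)=\min\{1,\|u\|_{\infty,Q}^2\}+P_Q(u)$.

**Lemma 4.** *Let $H$ be as in Lemma 3. Every spline $u$ satisfies*

$$\mathcal E_Q(u)\ge c\min\{1,\|u\|_{\infty,Q}^2\}-C\zeta^2 .$$

*If $\lambda K\ge\Lambda>0$, then with constants that also depend on $\Lambda$,*

$$c\,a_Q(u)-C\zeta^2\le\mathcal E_Q(u)\le C\,a_Q(u)+C\zeta^2 .$$

*Proof.* Fix $\varepsilon>0$ and $1\le r\le p$. Let $1/(2p)\le|I|\le2$, $u\in H^r(I)$, $s=\|u\|_{\infty,I}$ and $b=\|u^{(r)}\|_{2,I}$. We claim that

$$\ell_I(u)+\varepsilon b^2\ge c\min\{1,s^2\}-C\zeta^2 .\tag{13}$$

Since $\ell_I\ge-3$, we may assume $\varepsilon b^2\le4$. Then $u$ is within a constant of a polynomial $\Pi$ of degree below $r$.

Suppose that $s>A$, where $A$ is large. The set on which $|\Pi|\le A^{1/2}$ consists of at most $p$ intervals. By Remez's inequality their total length tends to zero as $A\to\infty$. Off this set, $\rho(e_i-u(y_i))=1$ unless $|e_i|\ge A^{1/2}-C$. For a suitable fixed $A$, (11) thus gives $\ell_I(u)\ge\frac12|I|\{1-\mathbb E\rho(\epsilon_1)\}\ge c$.

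If $s\le A$, Lemmas 2(b) and 3 give $\ell_I(u)\ge c\|u\|_{2,I}^2-C\zeta(s+b)$. Since $s^2\le C(\|u\|_{2,I}^2+b^2)$, inequality (13) follows.

By (10), $|P_Q(f^\star,u)|\le C\zeta P_Q(u)^{1/2}$. If $\lambda K\ge\Lambda$, then $\kappa$ is bounded below, and the lower bounds follow from (13) with $I=Q$ and $r=q$. If $\lambda K\le1$, apply (13) with $r=p$ on each knot interval, where $b=0$. For the upper bound, use $\ell_Q\le3$ if $\|u\|_{\infty,Q}\ge1$. Otherwise use Lemma 2(b), (9) and $M(t)\le Ct^2$. ∎

The next lemma is where $q\ge2$ enters. It shows that an excursion which stops just short of the outliers gains by growing. Let

$$\mathcal E_0(v)=\int M(v)+\kappa P(v),\qquad\omega=\max\{1,(\kappa H^2)^{1/2q}\}.$$

**Lemma 5.** *Let $q\ge2$. There are $C_0=C_0(p,q)$ and $H_0=H_0(\rho,\eta,p,q)$ such that the following hold for $H\ge H_0$ and all $K,\lambda$.*

*(a) Every subinterval of $[0,D]$ of length at least $5\omega$ supports a spline $v$ with $\|v\|_\infty=H$ and $\mathcal E_0(v)\le C_0\omega$.*

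*(b) If $v$ is supported in $[0,D]$, $\|v\|_\infty=H-1$ and $\mathcal E_0(v)\le2C_0\omega$, then*

$$\mathcal E_0\Big(\frac H{H-1}\,v\Big)\le\mathcal E_0(v)-\frac1H .$$

*Proof.* Constants in this proof do not depend on $H$ or $\eta$.

For (a), take coefficients $H\varphi\{(k/m-y_0)/\omega\}$. Here $\varphi$ is smooth with values in $[0,1]$, equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Then $\int M(v)\le5\omega$ and $\kappa P(v)\le C\kappa H^2\omega^{1-2q}\le C\omega$.

For (b), put $\theta=1/(H-1)$. We first show that

$$M\{(1+\theta)t\}-M(t)\le C\theta M_0(t)-c\eta\,1\{|t|\ge H-\tfrac32\},\qquad|t|\le H-1.\tag{14}$$

For $|t|\le1$ this follows from $|M'(t)|\le C|t|$. For $1\le t\le H-1$, the terms of $M$ containing $g(t)$ and $g(t+H)$ change by $O(\theta)$, since $rg'(r)$ is bounded. The term $-\frac\eta2g(t-H)$ decreases, since $(1+\theta)t\le H$. If $t\ge H-\frac32$, it decreases by at least $\frac\eta2\{g(3/4)-g(1)\}$. Negative $t$ follow by symmetry.

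Next let $|v(y_0)|=H-1$. As $p\ge3$, the spline is continuously differentiable, so $v'(y_0)=0$. Extend $v$ by zero and put $V(z)=v(y_0+\omega z)/H$ for $0\le z\le1$. Then $|V|\le1$, and we claim that $\|V^{(q)}\|_2\le C$. If $\omega>1$, this follows from $P(v)\le2C_0\omega/\kappa=2C_0H^2\omega^{1-2q}$. If $\omega=1$, then $\kappa\le H^{-2}$ forces $m=2p$ for large $H$, and the claim follows from (8).

By interpolation $\|V''\|_2\le C$, whence $|V(z)-V(0)|\le Cz^{3/2}$. Thus $|v|\ge H-\frac32$ on an interval of length $c\omega H^{-2/3}$. Now integrate (14), and use $M_0\le6M$ and $(1+\theta)^2-1\le3\theta$. This gives

$$\mathcal E_0\{(1+\theta)v\}-\mathcal E_0(v)\le C\omega H^{-1}-c\eta\,\omega H^{-2/3},$$

which is at most $-1/H$ once $H\ge C\eta^{-3}$. ∎

An excursion could still slide along the axis and leave through the boundary. We now show that the noise provides many places where it is trapped. For a fixed $T_0>0$ put

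$$T=8\lceil T_0\log n\rceil,\qquad\mu=(D/n)^{1/2}T^{-q}.$$

The *blocks* are the intervals $I_s=[3Ts,3T(s+1)]$ for $1\le s\le\lfloor D/3T\rfloor-2$. Each consists of three consecutive *windows* $W_{s,1},W_{s,2},W_{s,3}$ of length $T$. For a window $W$ let

$$\mathcal V_W=\{v\text{ supported in }W:\ \|v\|_\infty\ge H-1,\ P(v)\le T\},\qquad X_W=\min_{v\in\mathcal V_W}\mathcal E(v).$$

Write $X_{s,k}$ for $X_{W_{s,k}}$, and call block $s$ a *trap* if $X_{s,2}\le\min\{X_{s,1},X_{s,3}\}-\mu$.

**Lemma 6.** *Under the conditions of Theorem 2(b), $T\zeta^2=o(\mu)$, and with probability tending to one there are at least $cD/T$ traps.*

*Proof.* The conditions $D\ge cn^\tau$ and $D^2\le n$ make $\zeta$ polynomially small in $n$. They also make $D/n$ and $D^{-q-1}$ polynomially smaller than $(D/n)^{1/2}$. This proves the first assertion and absorbs all powers of $T$ below.

The set $\mathcal V_W$ is compact, and it is nonempty by Lemma 5(a). Integration from the edge of $W$ shows that its members satisfy $|v|\le CT^q$ and $|v'|\le CT^{q-1}$. In particular $\int M_0(v)\ge cT^{1-q}$.

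Let $W=[l,l+T]$ and $\nu=\lfloor nT/D\rfloor$. Let $\epsilon_{W,1},\dots,\epsilon_{W,\nu}$ be the errors at the first $\nu$ design points in $(l,l+T]$, and define

$$\bar\ell_W(v)=\frac Dn\sum_{i=1}^\nu\big\{\rho(\epsilon_{W,i}-v(l+iD/n))-\rho(\epsilon_{W,i})\big\},\qquad\bar X_W=\min_{\mathcal V_W}\{\bar\ell_W+\kappa P\}.$$

Integer translations preserve the knots and the penalty, so the $\bar X_W$ are independent and identically distributed. Since $j\ge q+1$, uniformly on $\mathcal V_W$,

$$|\ell_W(v)-\bar\ell_W(v)|+|P(f^\star,v)|\le T^C(D/n+D^{-q-1})=o(\mu).\tag{15}$$

Indeed, the first term arises from moving design points by at most $D/n$, changing errors by $O(K^{-q-1})$ and omitting at most one observation. For the second, the $q$th differences of the coefficients of $v$ sum to zero, so a constant may be subtracted from $\Delta^q\beta^\star$. By (10) this sequence varies by at most $CmTK^{-q-1}$ over $W$. The Schwarz inequality then gives $|P(f^\star,v)|\le CT^2D^{-q-1}$. Hence $X_W=\bar X_W+o(\mu)$.

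Fix a block. Independently and with probability $\pi_n=\nu^{-1/2}$, replace each of the $\nu$ errors in its middle window by a new draw from $G=\frac12\mathcal N(H,1)+\frac12\mathcal N(-H,1)$. Condition on the original errors, and let $v$ attain $\bar X_{s,2}$. By (15) and Lemmas 2(b) and 3, the change in $\bar\ell_W(v)$ has conditional mean

$$\pi_n\Big[\int\{M_1(v)-M(v)\}+O(n^{-c})\Big]\le-c\pi_nT^{1-q}\le-cT^{1/2}\mu .$$

Its conditional variance is at most $4\nu\pi_n(D/n)^2=o(\mu^2)$. So, with probability tending to one, the replacement lowers $\bar X_{s,2}$ by at least $2\mu$.

Before the replacement, $\bar X_{s,2}$ is the smallest of the three values with probability at least $1/3$. After it, the event

$$\mathcal B_s=\big\{\bar X_{s,2}\le\min(\bar X_{s,1},\bar X_{s,3})-2\mu\big\}$$

therefore has probability at least $1/4$. Since $dG/dF\le1/\eta$, the likelihood ratio of the modified errors to the original ones has second moment at most $(1+\pi_n^2/\eta)^\nu\le e^{1/\eta}$. By the Schwarz inequality, $\Pr(\mathcal B_s)\ge e^{-1/\eta}/16$ under the original law. The events $\mathcal B_s$ are independent, and each implies that its block is a trap. Chebyshev's inequality completes the proof. ∎

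### Proof of Theorem 1

Replacing $f_0$ by $f_0+t$ and $\epsilon_i$ by $\epsilon_i-t$, we may take $t=0$. Put $\|v\|_\kappa^2=\|v\|_{2,[0,D]}^2+\kappa P(v)$. By (9), this dominates $c\|v\|_\infty^2$ and $cP(v)$. The derivative of $\mathcal E$ is

$$\mathcal E'(u)v=-\mathbb S\,\psi(e_i-u(y_i))v(y_i)+2\kappa P(f^\star+u,v).$$

Let $\|u_1\|_\infty,\|u_2\|_\infty\le\delta$ and $v=u_1-u_2$. Integrate $\psi'$ along the segment between $u_1$ and $u_2$, and apply Lemma 2(a) to $v^2$ on each cell. For a sufficiently small fixed $\delta$ we get

$$\{\mathcal E'(u_1)-\mathcal E'(u_2)\}v\ge M''(0)\|v\|_2^2+2\kappa P(v)-C(\zeta+\delta)\|v\|_\kappa^2\ge c\|v\|_\kappa^2 .\tag{16}$$

So $\mathcal E$ is strongly convex on $\{\|u\|_\infty\le\delta\}$.

Let $\Gamma$ be the dual norm of $\mathcal E'(0)$. Point evaluations have bounded dual norms, and the $\psi(\epsilon_i)$ are independent, bounded and centred. Hence $v\mapsto\mathbb S\psi(\epsilon_i)v(y_i)$ has expected squared dual norm $O(D^2/n)$. Replacing $\epsilon_i$ by $e_i$ adds $O(D^{1/2}K^{-j})$ to the dual norm, and by (10) the penalty adds $O(\kappa D^{1/2-q})$. Since $\kappa^2D^{-2q}\asymp\min\{\lambda_K^2K^{2q},\lambda_K\}$, we obtain

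$$\Gamma^2=O_P(DC_n),\qquad DC_n\le CD\zeta^2\to0 .$$

By (16), the minimizer of $\mathcal E$ over a small fixed $\|\cdot\|_\kappa$-ball has norm at most $C\Gamma$, and so is interior. This gives $\widehat f_0$, its error bounds and its uniqueness in a supremum-norm ball.

Finally, let $u$ be any stationary point. Lemma 2(a) with $h=1$ gives $\mathbb Su(y_i)^2\le\|u\|_2^2+C\zeta\|u\|_\kappa^2$. Since $\psi$ is Lipschitz,

$$0=\mathcal E'(u)u\ge2\kappa P(u)-\Gamma\|u\|_\kappa-C\|u\|_2^2-C\zeta\|u\|_\kappa^2 .$$

Therefore $\|u\|_\infty^2\le C\|u\|_\kappa^2\le C(\|u\|_2^2+\Gamma^2)$. If the fit $f^\star+u$ has squared $L_2([0,1])$-error at most $c/d$, then $\|u\|_{2,[0,D]}^2\le2c+o(1)$. For small $c$ this forces $\|u\|_\infty\le\delta$, and (16) gives uniqueness. ∎

### Proof of Theorem 2

It suffices to construct distinct local minimizers $u_S$ of $\mathcal E$ with $\|u_S\|_\infty\ge H-1$ and

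$$c|S|\le\inf_t\|u_S-t\|_2^2\le\|u_S\|_2^2\le C|S|,\qquad\mathcal E(u_S)\le C|S|.\tag{17}$$

Indeed, $\|f_0-f^\star\|_{2,[0,D]}^2\le CD\zeta^2\to0$, and $\inf\mathcal E\ge-CD\zeta^2$ by Lemma 4. So $\widetilde f_S=f^\star+u_S$ satisfies (7). We take $H_0\ge4$ large enough for Lemmas 3 and 5 and for case (a). Neither lemma involves $\Lambda_0$, which is chosen afterwards.

**Case (a).** Take $\Lambda_0\le1$, so that $m=2p$ and $d=K$. For $S\subset\{1,\dots,\lfloor K/4p\rfloor\}$ put $\gamma_k^S=H$ if $2ps\le k<2ps+p$ for some $s\in S$, and $\gamma_k^S=0$ otherwise. Call a knot interval *flat* if its $p$ active coefficients are equal. Every run of equal coefficients has length at least $p$, so every coefficient is active on a flat interval.

Let $\xi(y)$ equal $(1-\eta)|g''(0)|$ on flat intervals of level zero, $\frac\eta2|g''(0)|$ on flat intervals of level $H$, and zero elsewhere. By (8), the banded matrix $\mathbf A=(\int\xi B_kB_l)$ has eigenvalues bounded away from zero and infinity, uniformly in $K,S,H$. For symmetric matrices with bounded bandwidth and such a spectrum, the entries of the inverse decay exponentially away from the diagonal, uniformly in the dimension (Demko et al., 1984). Hence $\|\mathbf A^{-1}\|_\infty\le C_\eta$ in the maximum row-sum norm, with $C_\eta$ independent of $H$.

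Let $\mathbf g(z)$ be the gradient of $\mathcal E$ at the coefficient vector $\gamma^S+z$. For $z,z'$ in the cube $\|z\|_\infty\le\delta\le1$, integration of $\psi'$ along a segment gives $\mathbf g(z)-\mathbf g(z')=\mathbf A(z,z')(z-z')$, with $\mathbf A(z,z')$ symmetric and banded. There are three kinds of contributions to $\mathbf A(z,z')$ and $\mathbf g(0)$.

- On flat intervals we apply Lemma 2(a). We have $M'(0)=0$, and as $H\to\infty$, $M'(H)\to0$ while $M''(0)$ and $M''(H)$ tend to the two nonzero values of $\xi$.
- On any other knot interval, the spline with coefficients $\gamma^S$ is $H$ times one of finitely many polynomials, each with values in $(0,1)$ in the interior. Outside two arbitrarily short end pieces its values therefore lie in $[\varepsilon H,(1-\varepsilon)H]$ for some $\varepsilon>0$. The $F$-mass within $r_0+1$ of this range tends to zero as $H\to\infty$. By (11), such intervals contribute arbitrarily little for large $H$ and $n$.
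- The penalty contributes $O(\kappa)$ to the entries of $\mathbf A(z,z')$ and $O(\kappa H+\zeta)$ to those of $\mathbf g(0)$.

Choose $\delta$ small, then $H$ large, then $\Lambda_0$ small. For large $n$ and all $S$,

$$\|\mathbf A(z,z')-\mathbf A\|_\infty\le\frac1{2C_\eta},\qquad\|\mathbf g(0)\|_\infty\le\frac\delta{4C_\eta}.$$

The map $z\mapsto z-\mathbf A^{-1}\mathbf g(z)$ is then a contraction of the cube into its interior. Let $z_S$ be its fixed point. By symmetry, the eigenvalues of $\mathbf A(z,z')$ are at least $1/(2C_\eta)$. Thus $\mathcal E$ is strongly convex on the cube, and $\gamma^S+z_S$ defines a local minimizer $u_S$.

All but $O(|S|)$ entries of $\mathbf g(0)$ are $O(\zeta)$. Strong convexity gives $\|z_S\|_2^2\le C(|S|+D\zeta^2)\le C|S|$, and $\mathcal E(u_S)$ is at most the value at $\gamma^S$, which is $O(|S|)$. Each $s\in S$ supplies one knot interval on which $u_S\ge H-1$ and another on which $|u_S|\le1$. This proves (17). The cubes for different $S$ are disjoint, so the minimizers are distinct.

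**Case (b).** Constants now also depend on $\Lambda_0$. Let $J_s$ be the interval between the midpoints of $W_{s,1}$ and $W_{s,3}$. For a nonempty set $S$ of traps, we minimize $\mathcal E$ over

$$\mathcal A_S=\{u:\ \|u\|_{\infty,J_s}\ge H-1\text{ for all }s\in S\}$$

and show that no constraint is active.

*Step 1: existence and cutting.* Every cell in a block supports a spline of height at least $H-1$ with $a_Q\le C$. To obtain one, sample a fixed smooth bump on the first half of the cell and use the values as coefficients. Call this a *unit bump*. Placing one in each $J_s$ shows that $\inf_{\mathcal A_S}\mathcal E\le C|S|$.

By Lemma 4, the terms of a minimizing sequence satisfy $\sum_Qa_Q\le C|S|=o(D)$. They thus have bounded penalty and are bounded by one on some cell. Hence a minimizer $u$ exists, and $\sum_Qa_Q(u)\le C|S|$. For each $s\in S$, *mark* one cell of $J_s$ on which $|u|$ reaches $H-1$. Call a cell *quiet* if $a_Q(u)<1$. Marked cells are not quiet.

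Let $Q$ be a quiet cell with left endpoint $l$. Let $\chi$ be smooth, equal to one on $(-\infty,0]$ and to zero on $[1/2,\infty)$. Multiplying the coefficients of $u$ by $\chi(k/m-l)$ and by $1-\chi(k/m-l)$ gives a decomposition $u=u_Q^-+u_Q^+$. Since $m\ge2p$, the spline $u_Q^-$ vanishes to the right of $Q$, and $u_Q^+$ vanishes to its left. Leibniz's rule for differences, (8) and (9) give $a_Q(u_Q^\pm)\le Ca_Q(u)$. We call this operation *cutting at $Q$*.

*Step 2: localization.* Let $Q$ and $Q'$ be quiet cells, with $Q$ to the left of $Q'$. Suppose that $k$ cells lie between them, of which $k_0\le1+k/T$ are marked. We also admit a fictitious quiet cell beyond each endpoint of $[0,D]$, for which $a_Q$ and the outer piece of $u$ are zero. The spline $u_Q^-+u_{Q'}^+$, with a unit bump added in each of the $k_0$ marked cells, belongs to $\mathcal A_S$. Minimality and Lemma 4 imply

$$\sum_{Q''\text{ between }Q\text{ and }Q'}a_{Q''}(u)\le C\{a_Q(u)+a_{Q'}(u)+k_0+(k+2)\zeta^2\}.\tag{18}$$

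For a maximal run of $k$ non-quiet cells this gives $k\le C+o(k)$. So there is a constant $k_1$ such that any $k_1$ consecutive cells contain a quiet one. By (18) again, the $a_Q(u)$ sum to at most $C$ over any interval of length $3T$.

Let $Q_0$ be at least $T/8$ cells away from all marked cells. Let $\Sigma_r$ be the sum of the $a_Q(u)$ over the cells within $r$ cells of $Q_0$. For $r+k_1<T/8$, inequality (18) gives

$$\Sigma_r\le C(\Sigma_{r+k_1}-\Sigma_r)+CT\zeta^2 .$$

As in the hole-filling method of Widman (1971), add $C\Sigma_r$ to both sides and iterate. This yields $\Sigma_0\le Ce^{-cT}+CT\zeta^2$, with constants independent of $T_0$. Since $\zeta^2\ge1/n$, we may fix $T_0$ so that

$$a_{Q_0}(u)\le CT\zeta^2=o(\mu).\tag{19}$$

*Step 3: no constraint is active.* Suppose that $\|u\|_{\infty,J_s}=H-1$ for some $s\in S$. The first and last cells of $I_s$ satisfy (19). Cut $u$ at both, and let $v$ be the middle piece. It is supported in $I_s$, agrees with $u$ between these two cells and has $P(v)\le C$.

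Let $w$ be any spline supported in $I_s$ with $\|w\|_{\infty,J_s}\ge H-1$ and with $a_Q(w)\le CT\zeta^2$ on the two end cells. Then $u-v+w\in\mathcal A_S$. By Lemma 4, the end cells contribute $o(\mu)$ to each of $\mathcal E(u)$, $\mathcal E(u-v+w)$, $\mathcal E(v)$ and $\mathcal E(w)$. Minimality therefore gives

$$\mathcal E(v)\le\mathcal E(w)+o(\mu),\qquad\text{and in particular}\qquad\mathcal E(v)\le X_{s,2}+o(\mu).\tag{20}$$

Suppose first that $\|v\|_\infty=H-1$. For splines supported in a block with bounded height and bounded penalty, Lemma 2(b) and (10) give $|\mathcal E-\mathcal E_0|\le CT\zeta=o(1)$. By (20) and Lemma 5(a), $\mathcal E_0(v)\le2C_0\omega$. Lemma 5(b) now shows that $w=Hv/(H-1)$ satisfies $\mathcal E(w)\le\mathcal E(v)-1/H+o(1)$. This contradicts (20).

Otherwise $|v|>H-1$ at a point of $I_s\setminus J_s$, say to the left of $J_s$. By (19), that point is within $T/8$ cells of the marked cell of $J_s$. The marked cell is then within $T/8$ cells of the midpoint of $W_{s,1}$, so the last cell of $W_{s,1}$ satisfies (19). Cutting $v$ there leaves a left piece $v_1\in\mathcal V_{W_{s,1}}$. By Lemma 4,

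$$\mathcal E(v)\ge\mathcal E(v_1)-CT\zeta^2\ge X_{s,1}-o(\mu)\ge X_{s,2}+\mu-o(\mu),$$

because the block is a trap. This again contradicts (20). A point to the right of $J_s$ is treated in the same way, using $W_{s,3}$.

Thus $u_S=u$ is interior to $\mathcal A_S$ and is a local minimizer of $\mathcal E$.

*Step 4: conclusion.* By (19), $|u_S|<1$ on the blocks that are not in $S$, so different sets give different minimizers. Every cell is within a bounded distance of a quiet one, and $P_Q(u_S)\le C$ on all cells. Taylor's formula gives $|u_S|+|u_S'|\le C$ everywhere. Hence $\|u_S\|_2^2\le C\sum_Qa_Q(u_S)\le C|S|$. Each block in $S$ contains an interval of length $c$ on which $|u_S|\ge H-2$, and a cell on which $|u_S|<1$. This proves (17), and Lemma 6 supplies the required number of traps. ∎

### Proof of Theorem 3

By A.5, $\mathcal T$ is locally finite. Fix $\delta>0$. We claim that there are $\Lambda_1,\varepsilon>0$ with the following property. If $\lambda K\ge\Lambda_1$, $D\zeta^2\le\varepsilon$ and (11)–(12) hold, then every local minimizer $u$ of $\mathcal E$ satisfies

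$$|u(y)|\le R+1\quad\Longrightarrow\quad\operatorname{dist}(u(y),\mathcal T)<\delta .\tag{21}$$

The theorem follows from this claim. For small $\delta$, continuity and (21) keep $u$ within $\delta$ of a single $t\in\mathcal T$ with $|t|\le R+1$, and Theorem 1 identifies the fit as $\widehat f_t$.

If the claim fails, there is a sequence of data sets, local minimizers $u$ and points $y^\circ$ that violate (21), with $\lambda K\to\infty$ and $D\zeta^2\to0$. All limits below are taken along this sequence. In particular $m\to\infty$, $D\to\infty$ and $\kappa\to\kappa_0=(2p)^{-2}$.

*Step 1: the slope.* Let $\beta$ be the coefficient vector of $f^\star+u$, and put $\psi_i=\psi(e_i-u(y_i))$. Summing the estimating equations over $k<l$, and over all $k$, gives

$$2\kappa m\,\Delta\beta_l=-\mathbb S\Big\{\psi_i\sum_{k<l}B_k(y_i)\Big\},\qquad\mathbb S\psi_i=0 .$$

The inner sum lies in $[0,1]$. It equals one for $y_i\le l/m$ and zero for $y_i\ge(l+p)/m$. By (2) and (10), uniformly in $y$,

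$$u'(y)=\sigma(y)+o(1),\qquad\sigma(y):=-\frac1{2\kappa}\,\mathbb S_{[0,y]}\psi_i .$$

Also $\sigma(0)=\sigma(D)=0$ and $|\sigma(y)-\sigma(y')|\le C|y-y'|+o(1)$.

*Step 2: a distant fit is nearly flat.* For each $\alpha>0$ there is $R_\alpha$ such that, eventually,

$$|u(y)|\ge R_\alpha\quad\Longrightarrow\quad|\sigma(y)|<\alpha .\tag{22}$$

Suppose that $u(z_0)\ge R_\alpha$ and $\sigma(z_0)\ge\alpha$. The other sign combinations are treated alike, by moving in the direction in which $|u|$ increases. Let $z_1$ be the first point after $z_0$ at which $\sigma\le\alpha/2$. It exists because $\sigma(D)=0$. On $[z_0,z_1]$ we have $u'\ge\alpha/4$.

For each cell $Q$, let $A_Q$ be the $(r_0+1)$-neighbourhood of $u(Q\cap[z_0,z_1])$. These intervals lie in $[R_\alpha-r_0-1,\infty)$, and no point belongs to more than $C(1+1/\alpha)$ of them. For $y_i\in Q\cap[z_0,z_1]$ we have $\psi_i=0$ unless $\epsilon_i\in A_Q$. By (12),

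$$\alpha/2\le\sigma(z_0)-\sigma(z_1)\le C(1+1/\alpha)\,F([R_\alpha-r_0-1,\infty))+CD^2\log n/n .$$

This is impossible for large $R_\alpha$, which proves (22).

*Step 3: the limit.* The values $\sigma(y^\circ)$ are bounded. Otherwise both $|u|$ and $|\sigma|$ would be unbounded at distance one from $y^\circ$, contrary to (22). Pass to a subsequence and move the origin to $y^\circ$, or to an endpoint of $[0,D]$ if one remains at bounded distance from $y^\circ$. By the Arzelà–Ascoli argument, $u\to U$ and $\sigma\to U'$ locally uniformly on a set $\mathcal J$, which is the line or a closed half-line. In the latter case $U'$ vanishes at the endpoint. Lemma 2(a), applied on fine partitions, gives

$$2\kappa_0U''=M'(U).$$

Since $u$ is a local minimizer, symmetric second differences of $\mathcal E$ give

$$\mathbb S\,\psi'(e_i-u(y_i))v(y_i)^2+2\kappa P(v)\ge0$$

for every spline $v$. Let the coefficients of $v$ sample a smooth, compactly supported function $\varphi$ at the knots. Lemma 2(a) then yields

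$$\mathcal Q(\varphi):=\int_{\mathcal J}\{2\kappa_0\varphi'^2+M''(U)\varphi^2\}\ge0 .$$

By approximation this holds for all compactly supported Lipschitz $\varphi$, which need not vanish at the endpoint of $\mathcal J$.

*Step 4: the limit is constant.* We have $\kappa_0U'^2=M(U)-e$ for a constant $e$, so $U'$ is bounded. Suppose that $U$ is not constant and that $U'(z)=0$ for some $z\in\mathcal J$. Uniqueness for the differential equation gives $U''(z)\ne0$. After a reflection we may assume $[z,\infty)\subset\mathcal J$.

Put $V=U'1_{[z,\infty)}$. Let $\chi_r$ equal one up to $z+r$ and decrease linearly to zero at $z+2r$. Fix a test function $\varphi$ with $\varphi(z)=1$. Since $2\kappa_0V''=M''(U)V$ on $(z,\infty)$, integration by parts gives, for large $r$,

$$\mathcal Q(V\chi_r)=2\kappa_0\int V^2\chi_r'^2=O(1/r),\qquad\mathcal Q(V\chi_r,\varphi)=-2\kappa_0U''(z)\ne0 .$$

This contradicts the Schwarz inequality for the nonnegative form $\mathcal Q$.

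A nonconstant $U$ therefore has no zero of $U'$. In particular $\mathcal J=\mathbb R$, $U$ is strictly monotone, and $e<M(U(0))\le M(\pm\infty)$. If $U$ is unbounded, then $|U'|$ tends to a positive limit as $|U|\to\infty$, contrary to (22). If $U$ is bounded, its two limits are critical points of $M$ with the common value $e$, and $M>e$ between them. This is excluded by A.5.

Hence $U$ equals a constant $t$ with $M'(t)=0$. Test functions with long supports give $M''(t)\ge0$, so $t\in\mathcal T$ by A.5. But then $u(y^\circ)\to t$, contrary to the choice of $y^\circ$. This proves (21). ∎

### Proof of Corollary 1

By Lemma 4, $\mathcal E(u)\le0=\mathcal E(0)$ implies $\|u\|_\infty^2\le CD\zeta^2\to0$. By (16), $\widehat f_0$ is therefore the global minimizer. The lower bound on $\delta_n$ follows from Theorem 1 and $C_n=o(1/d)$. The upper bound follows from Theorem 2 with $|S|=1$.

For $q=1$, apply Theorem 3 with $R=H+2$ and use Lemma 3. Every local minimizer other than $\widehat f_0$ and $\widehat f_{\pm t_H}$ is farther than $H+2$ from $f_0$ at all points. Since $\|\widehat f_{\pm t_H}-\widehat f_0\|_2\to t_H\le H+1$ in probability, the assertion follows. ∎
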